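# Minimax Optimal Graph-Based Optimization of Nearly Convex Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to universal constants, how many noisy queries are needed to minimize an $(\alpha,c,r)$-nearly convex function on a graph of degree $d$ and arbitrary size. Nguyen et al. (2019) introduced this class and bounded the error of simulated annealing by $3e^rd^{r+1}c/\alpha$. We show that the exact error threshold is $\phi=(1-\alpha)c/\alpha$, which depends on neither $d$ nor $r$. With $D=d(d-1)^r$ and noise level $R$, reaching error $\phi+\varepsilon$ with probability $1-\delta$ takes

$$\Theta\left(\frac D\alpha\log\frac1\varepsilon+\frac{DR^2}{\alpha^2\varepsilon^2}\Big(\frac1\alpha+\log\frac1\delta\Big)\right)$$

queries. A local search algorithm attains this rate. The lower bound holds against all algorithms when $d\ge4$, $\alpha,\delta\le1/4$, and the target error is below a universal constant. We also show that constant-temperature annealing loses a factor of order $D$ in its error.

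## 1 Introduction

When a decision set is too large to enumerate and evaluations are noisy, an optimizer must rely on structure. Nguyen, Shameli, Abbasi-Yadkori, Rao and Kveton (2019) proposed to describe this structure by a graph on which descent is usually possible. In their nearly convex functions, each node lies within $r$ steps, over a barrier of height at most $c$, of a node where one move removes an $\alpha$ fraction of the optimality gap. Their strongly convex functions have this property with $c=r=0$.

Their main theorem gives two guarantees for simulated annealing, both independent of the size of the graph. For nearly convex functions, the expected error is at most $3e^rd^{r+1}c/\alpha$ after $\tilde O(re^rd^{r+1}/\alpha)$ rounds, with $2rR^2/c^2$ samples per evaluation. For strongly convex functions, it is at most $\varepsilon$ after $\tilde O(d/\alpha)$ rounds at inverse temperature $\gamma=d/(e\alpha\varepsilon)$. Their sample size $2r\gamma^2R^2$ degenerates at $r=0$. Reading it as being of order $\gamma^2R^2$ gives $\tilde O(d^3R^2/(\alpha^3\varepsilon^2))$ queries in total.

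The first guarantee is vacuous unless $c$ is exponentially small in $r$, and neither comes with a lower bound. We identify both the best achievable error and the cost of approaching it.

### 1.1 Related Work

The closest work is that of Nguyen et al. (2019), and we know of no later improvement for their classes. They also analyze a greedy method, Explore-Descend, for strongly convex functions. Its guarantee depends on the gaps between the best and second-best neighbors, which can be arbitrarily small. Our algorithm follows its outline.

Our subroutine is a fixed-budget form of median elimination (Even-Dar et al., 2006), or sequential halving (Karnin et al., 2013). Minimax optimal allocations for halving are known (Zhao et al., 2023), and we claim no novelty for Lemma 2. Unimodal bandits (Combes and Proutiere, 2014) assume monotone paths but no rate of descent. There, identification can require a number of samples linear in the number of nodes (Poiani et al., 2025).

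Hidden paths are a standard tool in lower bounds for noiseless local search (Aldous, 1983; Aaronson, 2006). Hidden prefixes appear in bounds for LeadingOnes (Droste et al., 2006), submodular bandits (Tajdini et al., 2024), and Polyak–Łojasiewicz objectives (Ou and Wang, 2026). We combine this idea with change of measure, as in Mannor and Tsitsiklis (2004). One of our graphs is assembled from three known objects: glued trees (Childs et al., 2002), a Cayley graph cover, and the butterfly network.

Convergence of annealing is studied by Hajek (1988) and, under noise, by Bouttier and Gavra (2019). Sasaki and Hajek (1988) prove lower bounds for it by exhibiting a drift away from the optimum, as we do in Section 4.

### 1.2 Contributions

Theorem 1 reduces the error for nearly convex functions from $3e^rd^{r+1}c/\alpha$ to $(1-\alpha)c/\alpha+\varepsilon$, for any $\varepsilon>0$. It uses the same assumptions and the same local access to the graph. For strongly convex functions, it reduces the leading cost from $\tilde O(d^3R^2/(\alpha^3\varepsilon^2))$ to $O(dR^2/(\alpha^3\varepsilon^2))$. The guarantee holds both in expectation and with high probability.

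Theorem 2, which takes most of the work, shows that the query bound is optimal simultaneously in $d,r,\alpha,R,\varepsilon$ and $\delta$, with no logarithmic gap. Corollary 1 shows that the threshold $(1-\alpha)c/\alpha$ is exact, including its constant. Both apply even to algorithms that know the whole graph.

Theorem 3 explains why we change the algorithm. For $d\ge8$ and $1\le r\le d$, no constant temperature gives annealing a size-independent error bound below $\frac1{200}\min\{1,Dc/\alpha\}$.

### 1.3 Notations

The graph $\mathcal G=(\mathcal V,\mathcal E)$ is finite, with degrees at most $d$, where $d\ge3$. The objective is $f:\mathcal V\to[0,1]$, with minimum $f^*$. A query at $x$ returns $f(x)+\eta$, where $\mathbf E[e^{\lambda\eta}\mid\text{past}]\le e^{\lambda^2R^2/2}$ for all real $\lambda$. The letter $C$ and the symbol $\gtrsim$ hide universal constants. We set

$$\phi=\frac{(1-\alpha)c}{\alpha},\qquad D=d(d-1)^r .$$

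A ball of radius $\rho$ has at most $d(d-1)^\rho/(d-2)$ nodes. Hence the ball $\mathcal B_x$ of radius $r+1$ around $x$ has at most $2D$ nodes.

Our lower bounds also hold for $d$-regular graphs. To make a graph regular, take two copies with the same values, join each node of degree below $d$ to its copy, and repeat. This preserves the conditions defined next, and a query to a copy is equivalent to a query to the original.

### 1.4 Convexity

Both definitions are due to Nguyen et al. (2019).

**Definition 1 (Strongly Convex Functions).** The function $f$ is $m$-strongly convex if every node has a path to a minimizer whose successive decrements are positive and satisfy $\Delta_i\ge(1+m)\Delta_{i+1}$.

**Definition 2 (Nearly Convex Functions).** For $\alpha\in(0,1]$, let $\mathcal C$ consist of the minimizers and of the nodes $y$ having a neighbor $z$ with $f(z)-f^*\le(1-\alpha)(f(y)-f^*)$. The function $f$ is $(\alpha,c,r)$-nearly convex if every node $x$ has a path to $\mathcal C$ of length at most $r$ on which $f\le f(x)+c$.

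The inclusion of minimizers in $\mathcal C$ is implicit in the original paper. When $r=0$, the parameter $c$ plays no role and we set $c=0$. Summing the decrements shows that an $m$-strongly convex function is $(\frac m{m+1},0,0)$-nearly convex.

**Lemma 1.** *If $f$ is $(\alpha,c,r)$-nearly convex, then for every $x$,*

$$\min_{z\in\mathcal B_x}f(z)-f^*-\phi\le(1-\alpha)\big(f(x)-f^*-\phi\big).$$

*Proof.* Follow the path to $y\in\mathcal C$ and, unless $y$ is a minimizer, take the improving step. This reaches $z\in\mathcal B_x$ with $f(z)-f^*\le(1-\alpha)(f(x)-f^*+c)$. Now use $(1-\alpha)c=\alpha\phi$. ∎

## 2 Approaching the Error Threshold

Lemma 1 suggests moving repeatedly to a good node of $\mathcal B_x$. Later moves contract the effect of earlier mistakes, so the early moves can be made cheaply.

### 2.1 Best-Arm Identification in a Ball

For a set $A$ and a real $n\ge1$, the procedure $\mathrm{Halve}(A,n)$ starts with $A_0=A$. While $|A_i|>1$, it draws $\lceil n(3/2)^i\rceil$ fresh samples at each node of $A_i$, and lets $A_{i+1}$ be the $\lceil|A_i|/2\rceil$ nodes with the smallest sample means. It returns the last node $\hat z$.

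We use the norm $\|Z\|=\inf\{s>0:\mathbf Ee^{Z^2/s^2}\le2\}$.

**Lemma 2.** *$\mathrm{Halve}(A,n)$ makes at most $16|A|n$ queries, and $\|f(\hat z)-\min_Af\|\le33R/\sqrt n$.*

*Proof.* While $|A_i|>1$ we have $|A_i|=\lceil|A|/2^i\rceil\le2|A|/2^i$. The cost is therefore at most $4|A|n\sum_i(3/4)^i=16|A|n$.

Condition on the history before round $i$. Let $\eta_z$ be the error of the sample mean at $z$, and let $a$ minimize $f$ on $A_i$. A $\sigma$-sub-Gaussian variable $Z$ satisfies $\mathbf Ee^{Z^2/(4\sigma^2)}\le\sqrt2$, so $\|\eta_z\|\le2R/\sqrt{n(3/2)^i}$.

If $a$ is discarded, every survivor $z$ has $f(z)-f(a)\le|\eta_a|+|\eta_z|$. Averaging over the survivors gives

$$0\le\min_{A_{i+1}}f-\min_{A_i}f\le|\eta_a|+\frac2{|A_i|}\sum_{z\in A_i}|\eta_z| ,$$

which also holds if $a$ survives. The right side has norm at most $6R(2/3)^{i/2}/\sqrt n$. Sum over $i$ and use $6/(1-\sqrt{2/3})<33$. ∎

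### 2.2 The Local Search Algorithm

> **Algorithm 1: Ball-Descend**
>
> **Input:** starting node $x_0$, budget $T\ge64D$, parameters $\alpha$ and $r$.
>
> 1. Set $S=\lfloor T/(64D)\rfloor$.
> 2. For $s=1,\dots,S$, set $n_s=1+\alpha S(1-\alpha)^{S-s}$ and $x_s=\mathrm{Halve}(\mathcal B_{x_{s-1}},n_s)$.
> 3. Return $x_S$.

The algorithm does not need to know $c$, $R$, $\varepsilon$ or $\delta$.

**Theorem 1.** *Let $f$ be $(\alpha,c,r)$-nearly convex and let $F=f(x_0)-f^*$. Ball-Descend makes at most $T$ queries, and*

$$\mathbf E[f(x_S)-f^*]\le\phi+Fe^{-\alpha S}+\frac{66R}{\sqrt{\alpha^3S}} .$$

*For every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$f(x_S)-f^*\le\phi+Fe^{-\alpha S}+\frac{33R}{\alpha\sqrt S}\left(\frac2{\sqrt\alpha}+\sqrt{\log\frac1\delta}\right).$$

*Proof.* Since $\sum_sn_s\le2S$, the cost is at most $16\cdot2D\cdot2S\le T$. Put

$$Z_s=(1-\alpha)^{S-s}\Big(f(x_s)-\min_{\mathcal B_{x_{s-1}}}f\Big).$$

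Iterating Lemma 1 gives $f(x_S)-f^*-\phi\le Fe^{-\alpha S}+\sum_sZ_s$. By Lemma 2, conditionally on the past, $Z_s$ has norm at most $\sigma_s=33R(1-\alpha)^{(S-s)/2}/\sqrt{\alpha S}$. As $1-\sqrt{1-\alpha}\ge\alpha/2$,

$$\sum_s\sigma_s\le\frac{66R}{\sqrt{\alpha^3S}},\qquad\sum_s\sigma_s^2\le\frac{33^2R^2}{\alpha^2S}.\tag{1}$$

Jensen's inequality gives $\mathbf EZ_s\le\sigma_s$, which proves the first claim.

For the second claim, discard the terms with $\sigma_s=0$. For $\lambda>0$ and $u=\min\{1,\lambda\sigma_s\}$, we have $\lambda Z_s\le uZ_s^2/\sigma_s^2+\lambda^2\sigma_s^2/(4u)$. Jensen's inequality then yields

$$\mathbf E[e^{\lambda Z_s}\mid\text{past}]\le2^ue^{\lambda^2\sigma_s^2/(4u)}\le e^{\lambda\sigma_s+\lambda^2\sigma_s^2/4}.$$

The Chernoff bound gives $\mathbf P(\sum_sZ_s>\sum_s\sigma_s+t)\le\exp(-t^2/\sum_s\sigma_s^2)$. Substitute (1). ∎

Thus, for $\varepsilon\le1/2$, error $\phi+\varepsilon$ is reached with probability $1-\delta$ using at most $C\,\mathcal T(\varepsilon,\delta)$ queries, where

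$$\mathcal T(\varepsilon,\delta)=\frac D\alpha\log\frac1\varepsilon+\frac{DR^2}{\alpha^2\varepsilon^2}\Big(\frac1\alpha+\log\frac1\delta\Big).$$

If $\alpha$ is unknown, use $n_s=1+S/((S-s+1)H_S)$, where $H_S=\sum_{k\le S}1/k$. Cauchy–Schwarz and the identity $\sum_{k\ge1}k(1-\alpha)^{k-1}=\alpha^{-2}$ give (1), and hence Theorem 1, with $R\sqrt{H_S}$ in place of $R$.

## 3 Matching Lower Bounds

Let $T^*(\varepsilon,\delta)$ be the smallest budget with which some randomized algorithm achieves error at most $\phi+\varepsilon$, with probability at least $1-\delta$, on every $(\alpha,c,r)$-nearly convex instance with degree bound $d$ and noise level $R$. The algorithm may know the graph and all parameters, and may query any node. In this section $d\ge4$, $\alpha\le1/4$, and the noise is $N(0,R^2)$.

The hard functions encode a random string. Success requires finding about $1/\alpha$ of its letters, and each letter is a choice among about $D$ alternatives whose values differ by about $\alpha\varepsilon$.

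### 3.1 Searching for a Hidden String

One query can carry information about many letters. The next lemma shows that the costs of the letters nevertheless add up.

Let $X$ be uniform on $\Sigma^L$ for a finite alphabet $\Sigma$, and let $X^j$ be its prefix of length $j$. Suppose that each string $a$ of length at most $L$ defines a function $f_a$ on a fixed graph, and that $X$ assigns an integer $\tau(x)\ge0$ to each node. Given $1\le J\le L$, $K\ge2$ and $\Delta>0$, consider the following conditions for all nodes $x$ and all $0\le j<J$.

- **(A)** The event $\{\tau(x)\ge j\}$ is determined by $X^j$. Outside it, $f_X(x)=f_{X^j}(x)$.
- **(B)** Given $X^j$, each of the events $\{\tau(x)>j\}$ and $\{f_X(x)\ne f_{X^j}(x)\}$ has probability at most $1/K$.
- **(C)** $\mathbf E[(f_X(x)-f_{X^j}(x))^2\mid X^j]\le\Delta^2/K$.

**Lemma 3.** *Suppose an algorithm with budget $T$, run on $f_X$, returns $\hat x$ with $\mathbf P(\tau(\hat x)<J)\le\delta\le1/4$. Under (A) and (B), $T\ge JK/64$. If (C) also holds, then*

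$$T\ge\frac{KR^2}{128\Delta^2}\max\Big\{J,\log\frac1\delta\Big\}.$$

*Proof.* Let $N_j$ count the queries with $\tau=j$, so that $\sum_jN_j\le T$. Fix $j<J$ and an integer $M\ge1$, and condition on $X^j$. Call a query *live* if $\tau\ge j$. By (A), liveness does not depend on the rest of $X$.

Stop the algorithm when it names its $M$th live query, before the answer arrives. In that case let $Y$ be one of the $M$ live queries, chosen uniformly. If the algorithm ends earlier, let $Y=\hat x$.

Let $P$ be the joint law of $X$, the stopped run and $Y$. Let $Q$ be the corresponding law when the answers come from $f_{X^j}$. Under $Q$ the run and $Y$ are independent of $X$, so (B) gives $Q(\tau(Y)>j)\le1/2$. Under $P$, the event $\tau(Y)\le j$ requires that the algorithm fails or that $Y$ is one of the queries counted by $N_j$. So if $\mathrm{TV}(P,Q)\le1/8$ for every value of $X^j$, averaging over $X^j$ gives

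$$\delta+\frac{\mathbf EN_j}M\ge\frac38,\qquad\text{and hence}\qquad\mathbf EN_j\ge\frac M8 .\tag{2}$$

Couple the two runs using the same $X$, noise and internal randomness. They agree unless one of the at most $M-1$ answered live queries of the $Q$-run has $f_X\ne f_{X^j}$. By (B), $\mathrm{TV}(P,Q)\le(M-1)/K$. Taking $M=1+\lfloor K/8\rfloor$ and summing (2) over $j$ proves the first claim.

For the second claim we may assume $R>0$. The chain rule, (A), (C) and independence under $Q$ give

$$\mathrm{KL}(Q\|P)\le\frac{(M-1)\Delta^2}{2KR^2}.$$

For $M=1+\lfloor KR^2/(16\Delta^2)\rfloor$, Pinsker's inequality gives $\mathrm{TV}(P,Q)\le1/8$. Summing (2) yields $T\ge JKR^2/(128\Delta^2)$.

Finally, take $j=0$ and do not stop the run. The event $\tau(\hat x)=0$ has probability at least $1/2$ under $Q$ and at most $\delta$ under $P$. By data processing, and since $\delta\le1/4$,

$$\frac{T\Delta^2}{2KR^2}\ge\mathrm{KL}(Q\|P)\ge\frac12\log\frac1{4\delta(1-\delta)}\ge\frac1{10}\log\frac1\delta.\qquad∎$$

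### 3.2 Layered Functions

All our graphs are made of copies of a fixed *block*. Each copy has a depth $n\in\{0,\dots,L\}$ and an address $(w_1,\dots,w_n)\in O^n$, where $O$ is a finite set. A node $x$ inherits the depth and address of its block, and has a position $v$ within it.

Each letter $\sigma\in\Sigma$ *opens* a nonempty set $O_\sigma\subseteq O$. We are also given *patterns* $\mu_\sigma$, $\mu_\emptyset$ and $\nu$, which map positions to $\{0,\dots,\ell\}$. We require that, for a uniform letter $\sigma$ and all $w\in O$ and positions $v$,

$$\mathbf P(w\in O_\sigma)\le1/K,\qquad\mathbf P(\mu_\sigma(v)\ne\mu_\emptyset(v))\le1/K.\tag{3}$$

For a string $a$, let $\tau_a(x)$ be the largest $i\le\min\{n,|a|\}$ such that $w_s\in O_{a_s}$ for all $s\le i$. Set $\tau=\tau_X$. A block is *on* if $\tau_a=n$ there, and *off* otherwise. Fix an integer $J\ge1/\alpha$, and define the *level* of $x$ by

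$$k_a(x)=\begin{cases}\ell(L-n)+\mu_{a_{n+1}}(v)&\text{in an on block},\\ \ell(L+n-2\tau_a(x))+\nu(v)&\text{in an off block with }n\le2J,\\ \ell(L+n)+\nu(v)&\text{in an off block with }n>2J,\end{cases}$$

where $a_{n+1}=\emptyset$ if $n=|a|$. The third case prevents deep nodes, whose values are large, from revealing the first letters.

For a target $\zeta>0$, put

$$q=\frac1{1-\alpha},\qquad\theta=2\zeta q^{-\ell(L-J)},\qquad e_k=\theta(q^k-1).$$

Note that $e_{k-1}\le e_k/q$ and $\alpha\le\log q\le2\alpha$. Let $f_a=0$ in the on blocks of depth $L$, and let $f_a(x)=\beta(v)+e_{k_a(x)}$ elsewhere, where $\beta$ is a fixed offset. We use two regimes.

- **Flat:** $\beta=0$, $1\le\ell\le11$ and $L=2J$. We require $2\zeta q^{\ell(3J+1)}\le1$.
- **Raised:** $\phi\le\beta\le q\phi$, $\ell=1$, and $L$ is the largest integer with $2\zeta q^{J+L}\le\phi$. We require $L>2J$ and $\phi\le3/8$.

Levels are at most $\ell(2L+1)$, so in both regimes the values lie in $[0,1]$. In each graph below every address occurs, so $\min f_X=0$.

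**Lemma 4.** *Assume (3) with $K\ge2$. In either regime, (A) and (B) hold, and $\tau(x)<J$ implies $f_X(x)>\beta(v)+\zeta$. If $J=\lceil1/\alpha\rceil$, then (C) holds with $\Delta=C\alpha\zeta$.*

*Proof.* If $\tau(x)<j$, the level of $x$ depends only on the first $j$ letters. This gives (A). The functions $f_X$ and $f_{X^j}$ can differ at $x$ only if either $n=j$ and $\mu_{X_{j+1}}(v)\ne\mu_\emptyset(v)$, or $n>j$ and $w_{j+1}\in O_{X_{j+1}}$. Independence of the letters also gives $\mathbf P(\tau(x)\ge j+i\mid X^j)\le K^{-i}$. With (3), this proves (B).

If $\tau(x)<J$, the level is at least $\ell(L-J)$. Since $L-J\ge1/\alpha$,

$$f_X(x)-\beta(v)\ge2\zeta(1-q^{-\ell(L-J)})\ge2\zeta(1-1/e)>\zeta .$$

Now let $J=\lceil1/\alpha\rceil$, so that $q^J\le e^3$. Suppose first that $n\le2J$ and $\tau(x)=j+i$ with $i\ge0$. In the flat regime, count the on blocks of depth $L$ as having level zero. The levels under $X$ and $X^j$ differ by at most $\ell(2i+1)$. Both satisfy $\theta q^k\le2\zeta q^{\ell(3J+1)}\le C\zeta$. By the mean value theorem, the two values differ by at most $C\alpha\zeta(i+1)$. The second moment in (C) is therefore at most

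$$C\alpha^2\zeta^2\Big(\frac1K+\sum_{i\ge1}(i+1)^2K^{-i}\Big)\le\frac{C\alpha^2\zeta^2}K,$$

where the term for $i=0$ uses (B).

Suppose next that $n>2J$, which happens only in the raised regime. The values differ only if the block is on under $X$, an event of conditional probability at most $K^{-(n-j)}$. Maximality of $L$ gives $\phi<2\zeta q^{J+L+1}$. The difference is thus at most $\theta q^{L+n+1}+q\phi\mathbf 1\{n=L\}\le C\zeta q^n$. Since $q^2/K\le8/9$ and $n-j-1\ge J$, the second moment is at most

$$C\zeta^2q^{2n}K^{-(n-j)}\le\frac{C\zeta^2q^{2J}}K\Big(\frac89\Big)^J\le\frac{C\alpha^2\zeta^2}K.\qquad∎$$

### 3.3 Three Families of Graphs

It remains to choose blocks and edges so that the convexity condition holds at every node, including the nodes of off blocks. Each family below satisfies (3) with $K\ge\max\{2,D/12\}$.

**Lemma 5.** *For $r=0$ there is a flat family in which every $f_X$ is $m$-strongly convex, where $\alpha=m/(m+1)$.*

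*Proof.* Take the complete $(d-1)$-ary tree of depth $L$, with single nodes as blocks. Let $O=\Sigma=\{1,\dots,d-1\}$, $O_\sigma=\{\sigma\}$, $K=d-1$ and $\ell=1$, and let all patterns vanish. The level of a node is its distance to the leaf $X$. Along the path to that leaf, the decrements shrink by the factor $q=1+m$. ∎

The second family hides the exit behind barriers of height exactly $c$.

**Lemma 6.** *For $r\ge1$ and $c>0$ there is a raised family in which every $f_X$ is $(\alpha,c,r)$-nearly convex.*

*Proof.* Build a rooted tree with generations $0,\dots,r+1$. The root has $\lfloor(d-2)/2\rfloor$ children. Internal nodes in generations 1 and 2 have $d-2$ children, and later internal nodes have $d-1$. Give each node of generation 1 a *twin*, adjacent to that node, to its children and to the root.

A block consists of generations $0,\dots,r$ and the twins. The nodes of generation $r+1$ serve as the roots of its child blocks. All degrees are at most $d$. The number $K$ of child blocks is at least 2, and at least $\frac d5(\frac23)^2(d-1)^r\ge D/12$. Let $O=\Sigma$ index the child blocks, with $O_\sigma=\{\sigma\}$.

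Every pattern is 1 at twins and 0 elsewhere. Set $\beta=\phi$ at the root and $\beta=q\phi=\phi+c$ elsewhere. Call the tree nodes of generations $1,\dots,r$ *ordinary*. Apart from the zero block, a block whose root has level $k$ has the values

$$\text{root: }\phi+e_k,\qquad\text{ordinary: }q\phi+e_k,\qquad\text{twin: }q\phi+e_{k+1}.$$

We check each kind of node.

- A twin is in $\mathcal C$, because $\phi+e_k\le(q\phi+e_{k+1})/q$.
- An ordinary node reaches a twin in at most $r$ steps through ordinary nodes. The rise is $e_{k+1}-e_k\le(q-1)\theta q^{2L}\le(q-1)\phi=c$.
- The root of an on block walks $r$ steps through ordinary nodes toward its open child, rising by exactly $c$. The endpoint is in $\mathcal C$, since the child's root has value at most $\phi+e_{k-1}\le(q\phi+e_k)/q$.
- The root of an off block reaches a twin of its parent block in $r$ steps. The parent's root has level at most $k-1$, so the values on the way are at most $\phi+c+e_k$. ∎

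For $c=0$ the barriers are unavailable. We need a plateau on which every node is within $r+1$ steps of a lower region, although any given node belongs to that region with probability only $O(1/D)$.

**Lemma 7.** *For $r\ge1$ there is a flat family in which every $f_X$ is $(\alpha,0,r)$-nearly convex.*

*Proof.* Write $h=r+1$.

*The alphabet.* Consider the tree of words over $\{1,\dots,d\}$ of length at most $3h$ with no two equal consecutive symbols. The edge that appends $i$ has color $i$. Delete the words of length $3h$ whose last symbol exceeds $d/2$. Take a second copy in which color $i$ is renamed $d+1-i$, and identify each word of length $3h$ with its copy.

Call the resulting graph $H$, and call the identified nodes its *rim*. The edge coloring is proper. Each rim node has one edge of color at most $d/2$ and one of color above $d/2$.

Let $U$ be the set of words of length at most $2h$ in the two copies. Then $|U|\le3d(d-1)^{2h-1}$, while the rim has $\lfloor d/2\rfloor(d-1)^{3h-1}$ nodes. Let $\Sigma$ be the node set of $H$, and set

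$$K=\frac{|\Sigma|}{|U|}\ge1+\frac2{15}(d-1)^h\ge\max\{2,D/12\}.$$

*The block.* Let $s_i$ be the permutation of $\Sigma$ that swaps the endpoints of every edge of color $i$ and fixes all other nodes. These are $d$ distinct nontrivial involutions. Let $\Gamma$ be the Cayley graph of the group they generate, with an edge of color $i$ between $\pi$ and $s_i\pi$. For each $\sigma\in\Sigma$, the map $\pi\mapsto\pi(\sigma)$ projects $\Gamma$ to $H$. A path in $H$ starting at $\pi(\sigma)$ lifts to a path starting at $\pi$ with the same colors.

Choose a maximal set $O$ of nodes of $\Gamma$ with pairwise distances greater than $2h$, and call them *gates*. Every node is within $2h$ of a gate. To obtain the block, split each gate into two adjacent nodes. Its *exit* keeps the edges of color at most $d/2$, and its *entry* keeps the others. Both have degree at most $d-1$. A path in $\Gamma$ lengthens by at most one for each gate it contains, endpoints included.

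Let $W_\sigma$ be the set of block nodes that come from some $\pi$ with $\pi(\sigma)\in U$. Let $O_\sigma$ be the set of gates with this property. Since $\pi$ is a permutation, each position lies in $W_\sigma$ for exactly a $1/K$ fraction of the letters. We claim:

1. Every node is within $h$ steps of $W_\sigma$.
2. Every node of $W_\sigma$ reaches an exit in at most $9h$ steps inside $W_\sigma$.
3. Every node is within $9h$ steps of an entry.

For claim 1, suppose first that $\pi(\sigma)$ is not on the rim. It has a path to $U$ of length at most $h-1$, and the lift contains at most one gate. Suppose now that $\pi(\sigma)$ is on the rim. It has two paths of length $h$ to $U$ that share only their start, and the two lifts together contain at most one gate. If $\pi$ is not a gate, one lift contains none. If $\pi$ is a gate, one lift leaves from its exit and the other from its entry, so each half has a path of length $h$.

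For claim 2, lift a path inside $U$ to an empty word, and then walk to a nearest gate. Each part has length at most $2h$, and the second part also projects into $U$. After splitting, the length is at most $8h+1\le9h$. In particular, $O_\sigma$ is nonempty. Claim 3 follows from the maximality of $O$.

*The graph.* At each depth $n$, take one block $(n,w)$ for every $w\in O^L$, with address $(w_1,\dots,w_n)$. For $n<L$ and $z\in O$, let $w'$ be $w$ with coordinate $n+1$ replaced by $z$. Join the exit of $z$ in $(n,w)$ to the entry of $w_{n+1}$ in $(n+1,w')$.

Each exit at depth below $L$ gains one edge, which appends its gate to the address. Each entry at positive depth gains one edge, which deletes the last symbol of the address. Degrees remain at most $d$.

*The patterns.* Take $\ell=11$ and $\mu_\emptyset\equiv10$. Outside $W_\sigma$, let $\mu_\sigma=10$. Inside it, let $\mu_\sigma=\lfloor t/h\rfloor$, where $t$ is the distance within $W_\sigma$ to an exit. Let $\nu=\lfloor t'/h\rfloor$, where $t'$ is the distance within the block to an entry. By claims 2 and 3, both floors are at most 9. Condition (3) holds.

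Count the zero blocks as having level zero. From any other node, there is a path of length at most $h$ on which the level is constant until it falls at the last step:

- In an on block, outside $W_\sigma$, take a shortest path to $W_\sigma$. Here $\sigma=X_{n+1}$.
- In an on block, inside $W_\sigma$, walk toward the nearest exit within $W_\sigma$. If $t\ge h$, the pattern falls within $h$ steps. If $t<h$, reach the exit and step into the next on block, where all levels are lower.
- In an off block, walk toward the nearest entry in the same way. The preceding block has the same $\tau$, so all its levels are lower.

The node before the last step is at most $r$ steps away, and it lies in $\mathcal C$ because $e_{k-1}\le e_k/q$. ∎

### 3.4 The Sample Complexity

**Theorem 2.** *There is a universal $\varepsilon_0>0$ with the following property. Let $d\ge4$, $r\ge0$, $c\ge0$, $R\ge0$ and $\alpha,\delta\in(0,1/4]$. If $\varepsilon>0$ and $\phi+\varepsilon\le\varepsilon_0$, then*

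$$T^*(\varepsilon,\delta)=\Theta\left(\frac D\alpha\log\frac1\varepsilon+\frac{DR^2}{\alpha^2\varepsilon^2}\Big(\frac1\alpha+\log\frac1\delta\Big)\right),$$

*with universal constants. For $r=0$, the same holds for the smaller class of $m$-strongly convex functions, where $\alpha=m/(m+1)$.*

*Proof.* The upper bound is Theorem 1. For the lower bound, first use the flat family of Lemma 5 or Lemma 7, with $\zeta=\phi+\varepsilon$. These functions are $(\alpha,c,r)$-nearly convex. By Lemma 4, success implies $\tau(\hat x)\ge J$.

Since $q^{\ell(3J+1)}\le e^{88\alpha J}$, every integer $J$ with $1/\alpha\le J\le\log(1/(2\zeta))/(88\alpha)$ is allowed. For small $\varepsilon_0$, this range contains $\lceil1/\alpha\rceil$. Apply the first part of Lemma 3 with the largest such $J$, and the second part with $J=\lceil1/\alpha\rceil$. This gives

$$T^*\gtrsim\frac D\alpha\log\frac1{\phi+\varepsilon}+\frac{DR^2}{\alpha^2(\phi+\varepsilon)^2}\Big(\frac1\alpha+\log\frac1\delta\Big).\tag{4}$$

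If $\phi\le2e^{16}\varepsilon$ and $\varepsilon_0$ is small enough, (4) proves the theorem.

Otherwise $c>0$ and $r\ge1$. Use the raised family of Lemma 6, with $\zeta=\varepsilon$. As $\beta\ge\phi$, success again implies $\tau(\hat x)\ge J$. The requirement $L>2J$ is equivalent to $2\varepsilon q^{3J+1}\le\phi$. It holds for all $J\le\log(\phi/(2\varepsilon))/(8\alpha)$, and this upper limit is at least $2/\alpha$. The same two applications of Lemma 3 give

$$T^*\gtrsim\frac D\alpha\log\frac\phi\varepsilon+\frac{DR^2}{\alpha^2\varepsilon^2}\Big(\frac1\alpha+\log\frac1\delta\Big).\tag{5}$$

Add (4) and (5), and use $\log\frac1{\phi+\varepsilon}+\log\frac\phi\varepsilon\ge\log\frac1{2\varepsilon}$. ∎

**Corollary 1.** *Let $d\ge4$, $r\ge1$, $\alpha\le1/4$ and $0<\phi\le3/8$. Some budget independent of the graph guarantees error at most $E$ with probability $3/4$ if and only if $E>(1-\alpha)c/\alpha$. This holds even without noise.*

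*Proof.* Sufficiency is Theorem 1. The proof of (5) needs only $2e^{16}\varepsilon<\phi\le3/8$, and its first term tends to infinity as $\varepsilon\to0$. ∎

## 4 Nearly Convex Problems: The Limits of Simulated Annealing

With exact evaluations, the chain analyzed by Nguyen et al. (2019) proposes a uniform neighbor $y$ of $x$ and accepts it with probability $\min\{1,e^{\gamma(f(x)-f(y))}\}$. We show that many small upward moves can outweigh its rare large descents.

**Theorem 3.** *Let $d\ge8$, $1\le r\le d$, $\alpha\in(0,1]$ and $c\in(0,1/2]$. For every $\gamma>0$ and every $t$, there are a $d$-regular graph, an $(\alpha,c,r)$-nearly convex function and a starting node for which this chain satisfies*

$$\mathbf E[f(x_t)-f^*]\ge\frac1{200}\min\Big\{1,\frac{De^{\gamma c}}{\alpha\gamma}\Big\}\ge\frac1{200}\min\Big\{1,\frac{Dc}\alpha\Big\}.$$

*Proof.* Set

$$a=\lfloor De^{\gamma c}/8\rfloor\ge7,\qquad n=\lfloor a/\alpha\rfloor,\qquad\kappa=\min\Big\{\frac{\log2}\gamma,\frac1{2n}\Big\}.$$

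Nodes have two kinds of types. *Hub* types are $(k,0)$ for $1-a\le k\le n$, with value $\kappa\max\{k,0\}$. *Corridor* types are $(k,j)$ for $1\le k\le n$ and $1\le j\le r$, with value $\kappa k+c$. We interpret $(k,r+1)$ as $(k-a,0)$.

A corridor node $(k,j)$ has $d-1$ neighbors of type $(k,j-1)$ and one of type $(k,j+1)$. A hub $(k,0)$ has $d-3$ neighbors of type $(k+1,0)$, and one each of the types $(k-1,0)$, $(k,1)$ and $(k+a,r)$. Any type in this list that does not exist is replaced by $(k,0)$.

Whenever one type lists another, the second lists the first. So from a root $x_0$ of any type we can grow a tree with these neighbor counts, counting each node's parent among its neighbors. Cut the tree at depth $t+1$, give the leaves value zero, and make the graph regular as in Section 1.3.

For $1\le k\le n$ we have $\max\{k-a,0\}\le(1-\alpha)k$, so nodes of type $(k,r)$ lie in $\mathcal C$. From any node of positive value, increasing $j$ reaches such a node, or a neighbor of a leaf, within $r$ steps. The rise is at most $c$. Hence $f$ is $(\alpha,c,r)$-nearly convex, with values in $[0,1]$ and $f^*=0$.

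Up to time $t$, the type of the current node follows a finite Markov chain. Let $\pi$ be a stationary distribution of this chain. Averaging over starting types shows that some starting type has $\mathbf Ef(x_t)\ge n\kappa\,\pi(n,0)$. To bound $\pi(n,0)$, we use the fact that every function of the type has mean drift zero under $\pi$. Let $\pi_0$ be the total mass of the hubs.

All proposals from corridor nodes are accepted. The coordinate $j$ therefore has drift at most $-(d-2)/d$ in corridors, and at most $(r+1)/d$ at hubs. It follows that

$$\pi_0\ge\frac{d-2}{d+r-1}\ge\frac25 .$$

Next let $b=d-1$ and

$$\Phi(k,j)=k-a\,\frac{b^j-1}{b^{r+1}-1}.$$

This agrees with the identification of $(k,r+1)$ and $(k-a,0)$, and it has zero drift in corridors. From a hub, the move to $(k+1,0)$ is accepted with probability at least $1/2$. The move to $(k+a,r)$ does not decrease $\Phi$. The move to $(k,1)$ has probability at most $e^{-\gamma c}/d$ and decreases $\Phi$ by at most $ab^{-r}$. So the drift at a hub is at least

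$$\frac{d-3}{2d}\mathbf 1\{k<n\}-\frac1d-\frac{ae^{-\gamma c}}D\ge\frac5{16}\mathbf 1\{k<n\}-\frac14 .$$

Thus $\frac5{16}(\pi_0-\pi(n,0))\le\pi_0/4$, which gives $\pi(n,0)\ge\pi_0/5\ge2/25$.

Finally, $\lfloor y\rfloor\ge7y/8$ for $y\ge7$, so $n\ge\frac{49}{512}De^{\gamma c}/\alpha$. Hence $n\kappa\ge\frac1{16}\min\{1,De^{\gamma c}/(\alpha\gamma)\}$. This proves the first inequality, and $e^{\gamma c}\ge\gamma c$ gives the second. ∎

## 5 Conclusions and Future Work

For nearly convex functions, $(1-\alpha)c/\alpha$ separates the errors that can be reached with a size-independent budget from those that cannot. Ball-Descend approaches this threshold at the optimal rate. The exponential dependence on $r$ in the earlier error bound is a limitation of constant-temperature annealing, while in the number of queries it is unavoidable for every algorithm.

Our lower bounds do not cover $d=3$ or $\alpha>1/4$, and we have not optimized their constants. Theorem 3 does not address cooling schedules. It also remains open whether the factor $\sqrt{H_S}$ can be removed when $\alpha$ is unknown.
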